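# Approximate Solution of the Trust Region Problem by Two-Dimensional Minimization with a Random Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Schnabel, and Shultz proved that their two-dimensional trust region step attains at least a fraction of order $1/\kappa$ of the optimal reduction in the quadratic model. Here $\kappa$ bounds $\|B\|/|\lambda_1(B)|$, and $B$ is the model Hessian. We improve this guarantee by shifting the matrix that is factored. Suppose that $B$ is known to be positive definite, or that a direction of sufficiently negative curvature is available, as in their method. Then one factorization and one solve, with a random shift, give an expected fraction of at least $1/(8+2\ln\kappa)$. Deterministic shifts give order $\kappa^{-1/7}$ if $\kappa$ is known, and order $\kappa^{-0.157}$ if it is not. The orders $1/\ln\kappa$ and $\kappa^{-1/7}$ are the best possible, in large dimension, for randomized and deterministic methods respectively that access $B$ through a bounded number of products and of solves with one positive definite shifted matrix.

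## 1. Introduction.

The subject of this paper is the trust region problem

$$\text{minimize } \{g^Ts+\tfrac12 s^TBs:\ \|s\|\le\Delta\},\tag{1.1}$$

with $g\in R^n$, a symmetric matrix $B$ of order $n$, and $\Delta>0$. We ask what fraction of the optimal reduction in the quadratic model can be guaranteed for the price of one Newton step.

The dogleg steps of Powell [1970] and Dennis and Mei [1979] have this price. They lie in the plane spanned by $g$ and $B^{-1}g$. Shultz, Schnabel, and Byrd [1985] minimize over the whole plane, and treat indefinite $B$ with a direction of negative curvature. The main theorem of Byrd, Schnabel, and Shultz [1986] says that such steps attain at least a fraction of order $1/\kappa$, provided $\|B\|/|\lambda_1|\le\kappa$, where $\lambda_1$ is the smallest eigenvalue of $B$.

Larger fractions are available for more work. Gay [1981] and Moré and Sorensen [1983] reach any fixed fraction by factoring $B+\sigma I$ for a sequence of shifts $\sigma$, and Ye [1992] gives a method with a doubly logarithmic iteration bound. Yuan [2000] shows that truncated conjugate gradients attain one half when $B$ is positive definite, but this may take $n$ iterations. Carmon and Duchi [2018] give convergence rates for Krylov subspace steps. Al Daas and Gould [2025] use one factorization to build an extended Krylov subspace. The rates of these subspace methods deteriorate with the conditioning of the problem.

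Our purpose is to show that much of the loss can be avoided with one factorization and one solve. For positive definite $B$ we minimize over the plane spanned by $g$ and $(B+\sigma I)^{-1}g$. For indefinite $B$ we also use the negative curvature direction of the earlier method. With that information, and with the same hypothesis on $B$, the guarantees are as follows.

| Choice of $\sigma$ | Uses $\kappa$ | Fraction of the optimal reduction |
|---|---|---|
| deterministic | no | $\kappa^{-1/\nu}/9$, where $\nu=(7+\sqrt{33})/2\approx6.37$ |
| deterministic | yes | $\kappa^{-1/7}/8$ |
| one of $j$ values, at random | yes | $\kappa^{-1/(6j+1)}/8$, with probability at least $1/j$ |
| log-uniform | no | $1/(8+2\ln\kappa)$, in expectation |

The last three orders are optimal in large dimension among methods limited to a bounded number of products with $B$ and of solves with one positive definite matrix $B+\sigma I$. This class includes the Krylov and extended Krylov methods stopped after a fixed number of iterations. The first order is optimal for our step among deterministic rules that compute $\sigma$ from $\|g\|$, $g^TBg$, and $\Delta$.

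Several ingredients have precedents. Shifts proportional to $\|g\|$ occur in regularized Newton methods, as in Li, Fukushima, Qi, and Yamashita [2004]. Byrd, Schnabel, and Shultz derive a shift from the Cauchy reduction when $\lambda_1$ is near zero, and this is essentially the lower end of our range. Moré and Sorensen safeguard their iteration with a geometric mean of bounds on the multiplier. Guessing an unknown scale at random, to turn a polynomial loss into a logarithmic one, is a device from online algorithms; see El-Yaniv, Fiat, Karp, and Turpin [2001].

Section 2 proves the guarantees. Section 3 gives the step, and a variant that needs no curvature information. Section 4 constructs the worst case problems, and Section 5 contains closing remarks.

## 2. Bounds on the Fraction of the Optimal Reduction.

We begin with notation.

Norms are Euclidean, and $[x,y]$ is the span of $x$ and $y$.

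A step $s$ is feasible if $\|s\|\le\Delta$.

We write $pred(s,g,B)=-g^Ts-\frac12s^TBs$, and $pred_*$ is its maximum over feasible $s$.

We assume $pred_*>0$ and write $frac(s)=pred(s,g,B)/pred_*$.

The result to be improved is Theorem 2 of Byrd, Schnabel, and Shultz [1986]. Its two hypotheses on the step are their Conditions #1 and #2.

**Theorem 1.** Suppose that $\|B\|/|\lambda_1|\le\kappa$ and that, with positive constants $c_1,\bar c_1,c_2$,

$$pred(s,g,B)\ge c_1\|g\|\min\{\Delta,\bar c_1\|g\|/\|B\|\},\qquad pred(s,g,B)\ge-c_2\lambda_1\Delta^2 .$$

Then $frac(s)\ge c_0/\kappa$, where $c_0>0$ depends only on $c_1,\bar c_1,c_2$.

The following example shows why the step has to change.

**Example.** Let $B=diag(1,\kappa)$, $g=(1,1)^T$, and $\Delta=2$. The Cauchy step satisfies both conditions, and its fraction is $4\kappa/(1+\kappa)^2$. So the two conditions alone give nothing better than order $1/\kappa$. The plane $[g,B^{-1}g]$ cannot give the bounds in our table either. Example 1 of Byrd, Schnabel, and Shultz has $\kappa=\epsilon^{-4}$, and the fraction attained in that plane is $O(\epsilon)=O(\kappa^{-1/4})$.

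We therefore add one condition. If $g=0$, Condition #2 already gives a constant fraction, so let $g\ne0$. Put $\alpha=0$ if $B$ is positive definite, and fix $\alpha\in[2|\lambda_1|,4|\lambda_1|]$ if $\lambda_1<0$. Fix a number $h\le\|B\|$, and define

$$\gamma=\|g\|/\Delta,\qquad R=2\max\{1,h/\gamma\}.$$

**Conditions on a Step with Shift $\sigma>0$.** Let $c>0$ be a constant.

*Condition #1′.* $\ pred(s,g,B)\ge c\|g\|\Delta/R$.

*Condition #2′.* $\ pred(s,g,B)\ge c\alpha\Delta^2/8$.

*Condition #4.* $\ pred(s,g,B)\ge c\;pred(y,g,B)$ for every feasible multiple $y$ of $(B+(\alpha+\sigma)I)^{-1}g$.

With $h=\|B\|$, the first two are Conditions #1 and #2 up to constants. Condition #3 of the earlier paper concerns the Newton step and is discussed in Section 3. The step given there satisfies the three conditions above with $c=1$ and $h=g^TBg/\|g\|^2$.

We use two constants, $\theta=(\sqrt{33}-3)/6$ and $\nu=(7+\sqrt{33})/2$. They satisfy

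$$2+\frac2\theta=1+\frac{2(1+\theta)}{1-\theta}=\nu.\tag{2.1}$$

**Theorem 2.** Let $g\ne0$ and $\|B\|/|\lambda_1|\le\kappa$. For each $\sigma>0$ let $s(\sigma)$ be a feasible step satisfying Conditions #1′, #2′, and #4, with $c$, $h$, and $\alpha$ independent of $\sigma$.

(a) If $\sigma=\gamma R^{-u}$ with $u$ uniformly distributed on $[0,1]$, then

$$E\,frac(s(\sigma))\ge\frac{c}{8+2\ln\kappa}.$$

If $B$ is positive definite, 8 may be replaced by 4.

(b) Let $j\ge1$ be an integer. Put $\tau=\kappa^{-1/(6j+1)}$ if $\lambda_1>0$, and $\tau=\kappa^{-1/(6j+2)}$ if $\lambda_1<0$. Then at least one of the shifts $\sigma_i=\tau^{3i-1}\gamma$, $1\le i\le j$, gives $frac(s(\sigma_i))\ge c\tau/8$.

(c) If $\sigma=\gamma R^{-\theta}$, then $frac(s(\sigma))\ge c\,\kappa^{-1/\nu}/9$.

The proof rests on an estimate of what is lost by using the wrong shift. Let $\psi(x)=\min\{x,x^{-1/2}\}$.

**Lemma 1.** Let $g\ne0$, and let $A$ be symmetric with all eigenvalues at least $m\ge0$. Let $p$ be the maximum of $pred(s,g,A)$ over $\|s\|\le1$. For every $\sigma>0$, some multiple $y$ of $(A+\sigma I)^{-1}g$ with $\|y\|\le1$ satisfies

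$$pred(y,g,A)\ge\tfrac12p\,\psi(x)\ge\tfrac12p\,\psi(p/\sigma),\qquad x=\frac{p+m}{\sigma+m}.$$

**Proof.** Let $\phi(t)=g^T(A+tI)^{-1}g$. For $\|s\|\le1$,

$$pred(s,g,A)\le-g^Ts-\tfrac12s^T(A+pI)s+\tfrac12p\le\tfrac12\phi(p)+\tfrac12p .$$

Hence $\phi(p)\ge p$. Every eigenvalue $\lambda$ of $A$ satisfies $(\lambda+p)/(\lambda+\sigma)\ge\min\{1,x\}$. Writing $\phi$ for $\phi(\sigma)$, we get

$$\phi\ge p\min\{1,x\}.$$

The vector $d=(A+\sigma I)^{-1}g$ satisfies $g^Td=\phi$, $d^TAd\le\phi$, and $\|d\|^2\le\phi/(\sigma+m)$. Put $t=\min\{1,\sqrt{(\sigma+m)/\phi}\}$ and $y=-td$. Then $\|y\|\le1$, and

$$pred(y,g,A)\ge\tfrac12t\phi=\tfrac12\min\{\phi,\sqrt{(\sigma+m)\phi}\}.$$

Since $\sigma+m\ge p/x$, the right side is at least $\frac12p\min\{1,x,x^{-1/2}\}=\frac12p\,\psi(x)$.

Finally, $x$ lies between 1 and $p/\sigma$, and $\psi$ increases on $(0,1]$ and decreases on $[1,\infty)$. So $\psi(x)\ge\psi(p/\sigma)$. □

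**Proof of Theorem 2.** Dividing $g$ and $s$ by $\Delta$, we may take $\Delta=1$ and $\|g\|=\gamma$. Put

$$m=|\lambda_1|,\qquad A=B+\alpha I,\qquad r=pred(s(\sigma),g,B)/c.$$

The eigenvalues of $A$ are at least $m$. Let $p$ and $x$ be as in Lemma 1, and note that $p\le\gamma$.

We have $pred(s,g,B)=pred(s,g,A)+\frac12\alpha\|s\|^2$. So Condition #4 and Lemma 1 give

$$r\ge\tfrac12p\,\psi(x)\ge\tfrac12p\,\psi(p/\sigma),\tag{2.2}$$

and Condition #2′ gives

$$pred_*\le p+\tfrac12\alpha\le p+4r.\tag{2.3}$$

If $B$ is positive definite, then $pred_*=p$. Condition #1′ and $h\le\kappa m$ give

$$r\ge\gamma/R,\qquad R\le2\max\{1,\kappa m/\gamma\}.\tag{2.4}$$

(a) By (2.3) it suffices to show $p\le(4+2\ln\kappa)\,Er$. If $\gamma<m$, then $p<m$ and $\sigma<m$, so $\frac12\le x\le2$ and $r\ge p/4$. If $p\le\gamma/R$, then $r\ge p$.

In the remaining case, $R\le2\kappa$ and $\gamma/R\le p\le\gamma$. Since $\psi(t)\ge\min\{t,1/t\}$,

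$$E\,\psi(p/\sigma)\ge\frac1{\ln R}\int_{\gamma/R}^{\gamma}\min\Big\{\frac\sigma p,\frac p\sigma\Big\}\frac{d\sigma}\sigma=\frac{2-\gamma/(Rp)-p/\gamma}{\ln R}\ge\frac{1-1/R}{\ln R}\ge\frac1{1+\ln R}.$$

The second inequality holds because the numerator is concave in $p$ and equals $1-1/R$ at both endpoints. The third follows from $R\ge1+\ln R$. By (2.2), $p\le2(1+\ln2\kappa)Er\le(4+2\ln\kappa)Er$.

(b) By (2.3) and $\tau\le1$, it suffices to find $i$ with $r\ge\tau p/4$.

If $\tau^{3i}\gamma\le p\le\tau^{3i-3}\gamma$ for some $1\le i\le j$, then $\tau\le p/\sigma_i\le\tau^{-2}$, and (2.2) gives $r\ge\tau p/2$.

Otherwise $p<\tau^{3j}\gamma$, and we take $i=j$. There are three cases.

- If $\kappa m\le\tau^{-3j-1}\gamma$, then (2.4) gives $r\ge\frac12\tau^{3j+1}\gamma\ge\tau p/2$.
- If $\kappa m>\tau^{-3j-1}\gamma$ and $\lambda_1>0$, then $m>\tau^{3j}\gamma=\tau\sigma_j$. Since $p\le\sigma_j$, we get $\tau/2\le x\le1$, and (2.2) gives $r\ge\tau p/4$.
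- If $\kappa m>\tau^{-3j-1}\gamma$ and $\lambda_1<0$, then $m>\tau^{3j+1}\gamma>\tau p$. Condition #2′ gives $r\ge m/4\ge\tau p/4$.

(c) Put $\tau=(2\kappa)^{-1/\nu}$. Since $8\cdot2^{1/\nu}<9$, it again suffices to show $r\ge\tau p/4$. Suppose that $r<\tau p/4$. Then (2.4) forces $R>4$, and hence $2\kappa\ge R\gamma/m$. By (2.2), either $x>4/\tau^2$ or $x<\tau/2$.

If $x>4/\tau^2$, then $\sigma+m<\tau^2p\le\tau^2\gamma$. Thus $R>\tau^{-2/\theta}$ and $\gamma/m>\tau^{-2}$. By (2.1), $2\kappa>\tau^{-\nu}$.

If $x<\tau/2$, then $p+m<\tau\sigma$. Thus $\gamma/R\le r<\tau^2\sigma$, which says that $R^{1-\theta}>\tau^{-2}$. By (2.1),

$$2\kappa\ge R\gamma/m>R^{1+\theta}/\tau>\tau^{-\nu}.$$

Both cases contradict $\tau^{-\nu}=2\kappa$. □

## 3. The Shifted Step Computing Function.

When $\lambda_1<0$, the method of Shultz, Schnabel, and Byrd computes a unit vector $v$ with $v^TBv\le\frac12\lambda_1$. We first take this vector as given, with $v=0$ when $B$ is positive definite.

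**The Shifted Two-Dimensional Step.**

1. Set $\alpha=-4v^TBv$ and $h=g^TBg/\|g\|^2$. Choose $\sigma$ by one of the rules in Theorem 2. In rule (b), choose $i$ uniformly at random.
2. Factor $B+(\alpha+\sigma)I$, and compute $d=(B+(\alpha+\sigma)I)^{-1}g$.
3. Solve (1.1) restricted to $[g,d]$. Return the best of this solution and the steps $\pm\Delta v$.

This step satisfies the three conditions with $c=1$. The step of length $2\Delta/R$ along $-g$ reduces the model by at least $\|g\|\Delta/R$. One of $\pm\Delta v$ reduces it by at least $\alpha\Delta^2/8$. Condition #4 holds because the plane contains $d$.

Since $Bd=g-(\alpha+\sigma)d$, the work beyond finding $v$ and its curvature is one product $Bg$, one Cholesky factorization, one solve, and a problem in two variables. The shift changes only the diagonal, so sparsity is preserved. For positive definite $B$ and $\kappa=10^{12}$, Theorem 1 guarantees a fraction of order $10^{-12}$. Theorem 2(a) guarantees more than $1/60$ in expectation.

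Condition #3 of the earlier paper asks for the Newton step $s_N=-B^{-1}g$ whenever $B$ is positive definite and $s_N$ is feasible. Our step meets it only approximately. In that situation $-d$ is feasible too, and $pred_*-pred(y,g,B)=\frac12\|y-s_N\|_B^2$ for all $y$, where $\|y\|_B^2=y^TBy$. All our rules have $\sigma\le\gamma$, so

$$\|s-s_N\|_B\le\|d+s_N\|_B\le\frac{\|g\|}{\lambda_1\Delta}\,\|s_N\|_B .$$

The deviation is thus $O(\|g\|^2)$ when $\lambda_1$ and $\Delta$ are bounded away from zero.

If the definiteness of $B$ is unknown, finding $v$ by the earlier procedure takes factorizations and Lanczos iterations of its own. The following variant avoids them. It keeps a logarithmic bound in expectation, although it need not satisfy Condition #2.

**The Step without Curvature Information.**

Let numbers $L\ge\|B\|$ and $K\ge L/|\lambda_1|$ be given.

1. Choose $i$ uniformly from $\{0,1,\dots,\lceil\log_2K\rceil+1\}$, and set $\sigma=2^{3-i}L$.
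2. Attempt the Cholesky factorization of $B+\sigma I$. If it fails, return the best feasible multiple of $g$.
3. Compute $d=(B+\sigma I)^{-1}g$ and $v=(B+\sigma I)^{-k}z$, where $z$ is a standard normal vector and $k=\lceil16\ln(2000n)\rceil$.
4. Return the better of the best feasible step in $[g,d]$ and the best feasible multiple of $v$.

**Theorem 3.** If $B$ is symmetric and $\|B\|\le L\le K|\lambda_1|$ with $L>0$, this step satisfies

$$E\,frac(s)\ge\frac1{32(3+\log_2K)}.$$

**Proof.** Take $\Delta=1$, and write $m=|\lambda_1|$ and $p_*=pred_*$. Then $p_*\le\|g\|+L/2$. If $\|g\|\ge L$, the gradient direction alone gives a reduction of at least $\|g\|/2\ge p_*/3$.

Otherwise $q=\max\{p_*,m/2\}$ lies in $[L/(2K),2L]$. So one of the at most $3+\log_2K$ possible shifts lies in $[4q,8q]$. For this shift $\sigma\ge2m$, and the factorization succeeds. The reduction is never negative, so it suffices to show that this shift gives an expected reduction of at least $p_*/32$.

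If $\lambda_1>0$, apply Lemma 1 with $A=B$. Here $\frac1{10}\le x\le1$, so the reduction is at least $p_*/20$.

If $\lambda_1<0$, then $p_*\ge m/2$, so $q=p_*$. Suppose first that $m\le p_*/2$. Apply Lemma 1 to the semidefinite matrix $B+mI$, with shift $\sigma-m\in[p_*,8p_*]$. Its optimal reduction $p$ lies in $[\frac34p_*,p_*]$. So the reduction along $d$ is at least $p^2/(16p_*)\ge p_*/32$.

Suppose finally that $m>p_*/2$, so that $2m\le\sigma\le16m$. Let $z_1$ be the component of $z$ along a unit eigenvector for $\lambda_1$. Expansion in eigenvectors gives

$$v^T(B+\tfrac12mI)v\le-\tfrac12m(\sigma-m)^{-2k}z_1^2+(\sigma-\tfrac12m)^{1-2k}\|z\|^2 .$$

The right side is nonpositive if $(31/30)^{2k}z_1^2\ge31\|z\|^2$. By the choice of $k$, this holds when $z_1^2\ge1/16$ and $\|z\|^2\le4n$. That event has probability at least $\frac12$, and on it the reduction along $v$ is at least $m/4\ge p_*/8$. □

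## 4. Worst Case Problems.

We now show that the orders in Theorem 2 are sharp. Fix an integer $N\ge1$. In this section $C$ denotes positive constants that depend only on $N$.

A *one-factorization method* is an algorithm, possibly randomized, that is given $g$, $\Delta$, and all the eigenvalues of $B$. It may make at most $N$ adaptive requests, each for a product $By$ or a solve $(B+\sigma I)^{-1}y$ with a vector $y$ of its choice. All solves use the same $\sigma$, which is chosen at any time before the first solve and makes $B+\sigma I$ positive definite. The method has no other access to $B$. It may return any feasible step.

**Theorem 4.** Let $\kappa\ge2$, let $j\ge1$ be an integer, and let $\epsilon>0$. Each of the following holds for every one-factorization method, in a suitably large dimension.

(a) There is a positive definite problem with $\|B\|/\lambda_1\le\kappa$ on which $E\,frac(s)\le C/\ln\kappa$.

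(b) There is a positive definite problem with $\|B\|/\lambda_1\le\kappa$ on which

$$\Pr\big[frac(s)>C\kappa^{-1/(6j+1)}\big]\le\frac1{j+1}+\epsilon.$$

The same holds for an indefinite problem with $\|B\|/|\lambda_1|\le\kappa$, with $6j+2$ in place of $6j+1$, even if an eigenvector for $\lambda_1$ is supplied.

Thus the order that Theorem 2(b) attains with probability $1/j$ cannot be improved at that probability. In particular, $j=1$ shows that no deterministic one-factorization method guarantees more than $C\kappa^{-1/7}$.

We first treat steps in the subspace

$$\mathcal K(\sigma)=\text{span}\{(B+\sigma I)^kg:\ -N\le k\le N\}.$$

We describe a problem by a list of nodes $\lambda$ with weights $w_\lambda\ge0$. The matrix $B$ is diagonal with the nodes as entries, $g$ has entries $\sqrt{w_\lambda}$, and $\Delta=1$. Nodes may repeat.

**Lemma 2.** Let $0<m\le p\le1$, $M\ge2$, and $0<\tau\le\frac12$. Put $a=\tau^2p$ and $b=p/\tau$. There is a problem with the following properties.

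(i) Its nodes lie in $[m/4,2M]$ and include $m/4$. Apart from one node at $p$, they depend only on $m$, $M$, and $N$.

(ii) The moments $g^TB^kg$, $0\le k\le4N$, depend only on $M$ and $N$.

(iii) $pred_*\ge p/2$.

(iv) Let $\sigma>-m/4$, and let $\hat\sigma$ be the point of $[m,M]$ nearest to $\sigma$. Every feasible $s\in\mathcal K(\sigma)$ satisfies

$$frac(s)\le\frac C{Mp}+\begin{cases}C\tau(\hat\sigma/a)^{1/4}&\text{if }\hat\sigma\le a,\\ C\tau(b/\hat\sigma)^{1/2}&\text{if }\hat\sigma\ge b.\end{cases}$$

**Proof.** For $\rho>0$ define the cluster

$$S_\rho=\{\rho(1+k/(4N+1)):\ 0\le k\le4N\}.$$

Call $\rho$ a scale if it is one of $M/2,M/4,\dots$ and $\rho\ge m/2$. The low nodes are $m/4$ with weight 0, $p$ with weight $p^2$, and the points of $S_\rho$ for each scale $\rho$. Each point of $S_\rho$ has weight

$$\omega_\rho=\begin{cases}p\rho(\rho/a)^{1/2}&\text{if }\rho\le a,\\ p^2(b/\rho)^{1/2}&\text{if }\rho\ge b/2,\\ 0&\text{otherwise.}\end{cases}$$

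Summing geometric series gives

$$\sum_{\rm low}w_\lambda\le Cp^2,\qquad\sum_{\rm low}w_\lambda/\lambda\le Cp.\tag{4.1}$$

The remaining nodes are the points $y\in S_M$. Let $\ell_y$ be the Lagrange polynomials of degree $4N$ for $S_M$, and put

$$w_y=C_0-\sum_{\rm low}w_\lambda\ell_y(\lambda).$$

The $\ell_y$ are bounded by $C$ on $[0,M]$. By (4.1) we can therefore choose $C_0$, depending only on $N$, so that $1\le w_y\le2C_0$. For every polynomial $P$ of degree at most $4N$, the sum of $w_\lambda P(\lambda)$ over all nodes equals $C_0\sum_{y\in S_M}P(y)$. This proves (i) and (ii). A unit step along the coordinate of the node $p$ proves (iii).

For (iv), write $s=-f(B)g$, where $(\lambda+\sigma)^Nf(\lambda)$ is a polynomial of degree at most $2N$. Choose a scale $\rho\in[\hat\sigma/2,\hat\sigma]$. Let $X$ and $Y$ be the maxima of $|f|$ on $S_\rho$ and $S_M$. For all $t,\lambda\in[m/2,2M]$,

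$$\frac{t+\sigma}{\lambda+\sigma}\le C\,\frac{t+\rho}{\lambda+\rho}.\tag{4.2}$$

Indeed, if $\sigma\le M$, then $\lambda+\sigma$ and $\lambda+\rho$ agree to within a constant factor on this interval. If $\sigma>M$, both quotients lie between positive constants.

Interpolate $(\lambda+\sigma)^Nf(\lambda)$ at $N$ points of $S_\rho$ and $N+1$ points of $S_M$. The two clusters are at least $M/C$ apart. On $[0,M]$, the Lagrange polynomials for the points of $S_\rho$ are therefore bounded by $C((\lambda+\rho)/\rho)^{N-1}$. Those for the points of $S_M$ are bounded by $C((\lambda+\rho)/M)^N$. With (4.2), this gives

$$|f(\lambda)|\le C\Big(\frac{\rho}{\lambda+\rho}X+Y\Big),\qquad m/2\le\lambda\le M.$$

Put $T=\sum_{\rm low}w_\lambda/(\lambda+\rho)$. By (4.1), $T\le C\min\{p,p^2/\rho\}$. Keeping one quadratic term from each of the two clusters, we obtain

$$pred(s,g,B)=\sum w_\lambda\big(f(\lambda)-\tfrac12\lambda f(\lambda)^2\big)\le\big(C\rho TX-\tfrac12\rho\,\omega_\rho X^2\big)+\big(CY-\tfrac12MY^2\big).$$

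The second bracket is at most $C/M$.

If $\hat\sigma\le a$, then $\rho\le a$. Feasibility gives $\omega_\rho X^2\le1$, so the first bracket is at most

$$C\rho p\,\omega_\rho^{-1/2}=C\tau p(\rho/a)^{1/4}.$$

If $\hat\sigma\ge b$, then $\rho\ge b/2$. Maximizing over $X$ bounds the first bracket by

$$C\rho T^2/\omega_\rho\le C\tau p(b/\rho)^{1/2}.$$

Dividing by $pred_*\ge p/2$ proves (iv). □

To pass to arbitrary methods we use a random rotation. Reducing adaptive products to Krylov sequences with Gaussian starting vectors, and then matching moments, is an idea of Chewi, de Dios Pont, Li, Lu, and Narayanan [2024]. See also Dereziński, Epperly, and Meyer [2026] and Shamir [2026]. We give the version needed here, which allows solves.

**Proof of Theorem 4.** Put $\tau=(8/\kappa)^{1/(6j+1)}$. If $\tau>\frac12$, the positive definite case of (b) is trivial for large $C$, so assume $\tau\le\frac12$.

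*The problems.* Apply Lemma 2 with

$$m=\tau^{3j},\qquad M=\tau^{-3j-1},\qquad p=p_i=\tau^{3i},\qquad i=0,\dots,j.$$

After adding nodes of weight zero, these $j+1$ problems have the same nodes. Their condition number is at most $8M/m=\kappa$. The intervals $(a_i,b_i)=(\tau^{3i+2},\tau^{3i-1})$ are disjoint.

Let $F_i(\sigma)=1$ if $\hat\sigma\in(a_i,b_i)$. Otherwise let $F_i(\sigma)$ be the bound in Lemma 2(iv) for problem $i$. Since $1/(Mp_i)=\tau^{3(j-i)+1}$, summing geometric series gives, for every $\sigma>-m/4$,

$$\sum_{i:\ \hat\sigma\notin(a_i,b_i)}F_i(\sigma)\le C_1\tau,\tag{4.3}$$

where $C_1$ depends only on $N$.

Replace each node $\lambda$ by a block $\lambda I$ of order $D$, and call the resulting matrix $B_0$. Let $g_0$ have the entry $\sqrt{w_\lambda}$ in the first coordinate of each block, and zeros elsewhere. The input is $B=QB_0Q^T$, $g=Qg_0$, and $\Delta=1$, where $Q$ is a uniformly random orthogonal matrix. We let $D\to\infty$ with all other parameters fixed. All $o(1)$ terms below are uniform over methods.

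*Generating the rotation.* At any stage, let $V$ be the span of $g$ and the vectors submitted or returned so far, and let $V_0=Q^TV$. Given the history and the restriction of $Q$ to $V_0$, the matrix $Q$ acts as a uniformly random isometry from $V_0^\perp$ onto $V^\perp$. We may therefore generate $Q$ while the method runs, as follows.

Start with a uniformly random $g$ of length $\|g_0\|$, and with independent standard normal vectors $z_1,\dots,z_{N+1}$. If the $t$-th submitted vector has a component orthogonal to $V$, let $Q^T$ map its direction to the normalized projection of $z_t$ on $V_0^\perp$, and enlarge $V$ and $V_0$. Compute the answer using $B_0$. If the answer has a component orthogonal to $V_0$, let $Q$ map its direction to a uniformly random unit vector in $V^\perp$, drawn with separate random numbers. Treat the final step as one more submitted vector.

Induction on the requests gives two facts.

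1. Everything the method sees before its first solve is determined by random numbers independent of $i$ and the $z_t$, together with the inner products among the vectors $B_0^kg_0$ and $B_0^kz_t$, $0\le k\le N$.
2. The final step satisfies $Q^Ts=y+z$. Here $y$ lies in the subspace $\mathcal K(\sigma)$ for $(B_0,g_0)$, and $z$ lies in the span $Z$ of the block components of the $z_t$.

If no solve is requested, we put $\sigma=0$.

*The shift is almost independent of $i$.* For each node $\lambda$, let $W_\lambda$ be the Gram matrix of the components of $z_1,\dots,z_{N+1}$ in its block. Let $\xi_\lambda\in R^{N+1}$ list their first coordinates. The inner products in Fact 1 are of three kinds, with $0\le k\le2N$.

- The numbers $g_0^TB_0^kg_0$ do not depend on $i$, by Lemma 2(ii).
- The numbers $z_t^TB_0^kz_{t'}$ are fixed functions of the $W_\lambda$.
- The numbers $g_0^TB_0^kz_t=\sum_\lambda\lambda^k\sqrt{w_\lambda}\,\xi_{\lambda,t}$ are jointly normal with mean zero. Their covariances are zero or moments of order at most $4N$, so their joint law does not depend on $i$.

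Given $W_\lambda$, the vector $\xi_\lambda$ is distributed as $W_\lambda^{1/2}e$, where $e$ consists of the first $N+1$ coordinates of a uniformly random unit vector in $R^D$. Now $W_\lambda/D\to I$ in probability, and the density of $\sqrt D\,e$ converges to the standard normal density. So the law of $(\xi_\lambda,W_\lambda)$ is within $o(1)$, in total variation, of the product of its marginals.

Different blocks are independent. Hence the joint law of all the inner products is the same for all $i$, up to $o(1)$ in total variation. By Fact 1, so is the law of $\sigma$.

*The extra vectors do not help.* Let $\Pi$ be the orthogonal projection onto the first coordinates of the blocks. It commutes with $B_0$ and fixes $g_0$ and $y$. Since $B_0$ is positive definite, replacing $Q^Ts$ by $\Pi Q^Ts=y+\Pi z$ preserves feasibility and does not lower the reduction.

In each block, $Z$ is a uniformly random subspace of dimension $N+1$. So the norm of the restriction of $\Pi$ to $Z$ tends to zero in probability. Since $\|(I-\Pi)z\|=\|(I-\Pi)Q^Ts\|\le1$, it follows that $\|\Pi z\|\to0$ in probability.

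The orthogonal projection of $y+\Pi z$ onto $\mathcal K(\sigma)$ is feasible and lies within $\|\Pi z\|$ of $y+\Pi z$. The model is Lipschitz on the unit ball, with a constant independent of $D$. Thus on problem $i$,

$$frac(s)\le F_i(\sigma)+o(1)\quad\text{in probability.}\tag{4.4}$$

*Averaging.* The intervals $(a_i,b_i)$ are disjoint, the law of $\sigma$ is almost independent of $i$, and $frac(s)\le1$. So (4.3) and (4.4) give

$$\sum_{i=0}^j\Pr\nolimits_i[frac(s)>2C_1\tau]\le1+o(1),\qquad\sum_{i=0}^jE_i\,frac(s)\le1+C_1\tau+o(1).$$

For each sum, some $i$ and some fixed $Q$ give at most the average. The first inequality therefore proves (b) for positive definite problems.

For (a), use the second inequality with the largest $j$ for which $\tau\le\frac12$. Then $6(j+1)>\log_2\kappa-4$, which gives the bound. If there is no such $j$, then $\kappa<2^{10}$ and (a) is trivial.

For the indefinite case of (b), use the same construction with $\tau=(2/\kappa)^{1/(6j+2)}$, where again we may assume $\tau\le\frac12$. Append one known coordinate, with eigenvalue $-\tau m$ and gradient component zero. Then $\|B\|/|\lambda_1|\le2M/(\tau m)=\kappa$. A method for the enlarged problem yields one for the original problem, by simulating this coordinate and deleting it from the step. The coordinate contributes at most $\tau m/2$ to the reduction, while $pred_*\ge m/2$. So it raises the bound on the fraction by at most $\tau$. □

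Lemma 2 also accounts for the exponent in Theorem 2(c).

**Theorem 5.** Let $\sigma\ge0$ be any function of $\|g\|$, $g^TBg$, and $\Delta$. For arbitrarily large $\kappa$, there is a positive definite problem with $\|B\|/\lambda_1\le\kappa$ on which every feasible $s\in[g,(B+\sigma I)^{-1}g]$ has $frac(s)\le C\kappa^{-1/\nu}$. Here $C$ is an absolute constant.

**Proof.** Take $N=1$ and $M$ large, and put $t=M^{-\theta}$. Consider the two problems of Lemma 2 with parameters

$$\tau=t^{1/2},\quad m=t,\quad p=1\qquad\text{and}\qquad\tau=M^{-(1-\theta)/2},\quad m=p=\tau t.$$

By Lemma 2(ii) they receive the same shift. The first has $a=t$, and the second has $b=t$. Each satisfies $1/(Mp)\le\tau$ and, by (2.1), $M/m=\tau^{-\nu}$.

Choose the first problem if $\sigma\le t$, and the second otherwise. Lemma 2(iv) gives $frac(s)\le C\tau$, and the condition number is at most $\kappa=8\tau^{-\nu}$. □

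## 5. Conclusions.

Under the hypothesis of Byrd, Schnabel, and Shultz, and with the same curvature information, a change of shift improves the guaranteed fraction from order $1/\kappa$ to order $1/\ln\kappa$ in expectation. When $\kappa$ is known, it gives order $\kappa^{-1/7}$ with certainty. Both orders are optimal for one-factorization methods.

The logarithmic bound concerns the average reduction. Theorem 4(b) shows that, within this class, a guarantee that holds with a fixed positive probability must decay as a power of $\kappa$. Theorem 4 does not cover methods that inspect the entries of $B$ or its factors, or whose number of products and solves grows with $n$ or $\kappa$. All results assume exact arithmetic, and we have not tested the steps numerically.
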